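# A SHORT PROOF OF THE CERTIFIED-UNLEARNING BOUND FOR REGULARIZATION-BASED CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Continual learning-unlearning (CLU) asks a model trained on a stream of tasks to remove some of them on request. The removal is certified by bounding the distance to the retrained model. The main theorem of Anonymous (2026) gives such a bound for Hessian-based unlearning, with a general regularizer and an arbitrary request order, through ten lemmas and a corollary. We give a proof of about a page. The corrections solve a triangular linear system, and the error is the unknown of one additional row. Linearity and a telescoping sum then bound the contribution of each task. A single scalar recursion yields exactly the constants that the original argument derives. For three or more requests, the printed statement miscopies an argument of these constants, and we show that it is false without this repair.

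## 1 INTRODUCTION

A deployed model may have to erase data long after learning from it. Certified unlearning requires the result to be statistically close to a model trained without that data (Guo et al., 2019). A common route is to approximate retraining by a Newton-type step and mask the remaining error with noise (Sekhari et al., 2021). Qiao et al. (2024) follow the gap between training and retraining with an affine recursion. Kuang & Xia (2026) and Shang et al. (2026) study Newton updates under repeated deletions from a training set.

In continual learning, new tasks arrive between deletions, and a later request may remove a task through which an earlier correction was propagated. Hu et al. (2026, Proposition 5.2) bounded the resulting error for $\ell_2$ regularization. Anonymous (2026), called *the source* below, extends their coefficient recursions to general regularizers. Its main result is Theorem D.1, whose forward-synchronous case appears in its main text as Theorem 5.2. The proof tracks four families of coefficients through a chain of inductions. We know of no other proof.

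We reprove the theorem without computing those coefficients. Our contributions are the following.

- In Sections 3 and 4, we write the exact error as the correction that an ideal extra request would make. The natural-forgetting bound (source Theorem 4.1) is a by-product.
- In Section 5, we obtain source Theorems 5.2 and D.1 from one observation: a disturbance that enters at a request time, and that this request already knows, is cancelled exactly. The complete argument is in Appendix A.
- In Section 6, we give two five-task examples that violate Theorem D.1 as printed and attain the repaired bound.

Our two preliminary lemmas come from the source (its Lemmas D.3, D.5 and D.7) and are reproved here. The simplification lies in what follows them: the triangular system replaces source results D.8–D.13. In particular, our identity (13) does the work of source Lemma D.9 and needs no induction. Treating a recursion as a block-triangular system is a standard device, for example in parallel-in-time integration (Gander et al., 2022). We do not revisit the source's excess-risk theorem, its hybrid method, or its estimates for particular regularizers.

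## 2 PROBLEM FORMULATION FOR CLU

### 2.1 LEARNING AND UNLEARNING STAGES

Start from $y_0=w_0\in\mathbb R^p$. At time $n$, the learner receives a dataset $D_n$ and computes

$$x_n\in\arg\min_w\ \{L(w,D_n)+\Omega_n(y_{n-1},w)\}, \tag{1}$$

where the regularizer $\Omega_n$ may depend on the history. It then receives a possibly empty set $S_n\subseteq\{1,\dots,n\}$ of tasks not yet deleted, and sets $y_n=x_n+\bar\Delta_n$. The correction $\bar\Delta_n$ is zero if $S_n=\emptyset$. Put $\Delta_n=y_{n-1}-x_n$.

Fix a time $t$, and let $t_1<\dots<t_k\le t$ be the times of the nonempty requests, with $k\ge1$. Write

$$A_l=S_{t_1}\cup\dots\cup S_{t_l},\qquad \underline s_l=\min A_l .$$

We call $l$ a *level*, and we add one more level by setting

$$t_{k+1}=t,\qquad A_{k+1}=A_k,\qquad \underline s_{k+1}=\underline s_k .$$

All intervals are intervals of integers.

### 2.2 OBJECTIVE AND STANDING CONDITIONS

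Retraining starts from $r_0=w_0$. It sets $r_n=r_{n-1}$ for $n\in A_k$, and otherwise performs (1) from $r_{n-1}$ with its own regularizer, denoted $\Omega_n^{k+1}$. In the source's notation,

$$x_n=w_n^{-\mathbf S_{1:n-1}},\qquad y_n=w_n^{-\mathbf S_{1:n}},\qquad r_n=w_n^{-S_{\le t}}.$$

The objective is to bound $\|r_t-y_t\|$. This bound sets the noise scale of the Gaussian mechanism (Dwork & Roth, 2014) used for certification.

We work under the conditions that the source's proofs use.

**Assumption 2.1.** *The two runs coincide before time $\underline s_k$, and every training step ends at a stationary point of its objective. The gradients of $L(\cdot,D_n)$ and $\Omega_n^{k+1}$ obey the fundamental theorem of calculus along the segments used below, as they do for $C^2$ functions. The matrices inverted in (2) are invertible.*

No convexity is needed.

## 3 PRELIMINARY RESULTS

### 3.1 OPERATORS AND THE ERROR EQUATION

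At level $l\le k$, the algorithm has an approximate loss Hessian $\hat H_n$ and an estimate $\Omega_n^l$ of the retraining regularizer. For $n\le t_l$, define

$$J=\hat H_n+\nabla^2_{22}\Omega_n^l,\qquad P_n^l=-J^{-1}\nabla^2_{21}\Omega_n^l,\qquad G_n^l=J^{-1}\big(\nabla_2\Omega_n-\nabla_2\Omega_n^l\big), \tag{2}$$

with all derivatives taken at $(y_{n-1},x_n)$. At level $k+1$, use the same formulas with the true loss Hessian, and average every second derivative over the segment from $(y_{n-1},x_n)$ to $(r_{n-1},r_n)$. Thus level $l\le k$ gives the source's $\hat P_n^{t_l},\hat G_n^{t_l}$, and level $k+1$ gives its $\widetilde P_n^{t_k},\widetilde G_n^{t_k}$.

For $l\le k+1$, set

$$\Phi_l(s,b)=\prod_{n\in(s,b]\setminus A_l}P_n^l,\qquad
f_s^l=\begin{cases}\Delta_s,& s\in A_l,\\ G_s^l,& s\in[\underline s_l,t_l]\setminus A_l,\\ 0,&\text{otherwise.}\end{cases} \tag{3}$$

Later factors stand on the left, so $\Phi_l(s,c)=\Phi_l(b,c)\Phi_l(s,b)$ for $s\le b\le c$.

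**Lemma 3.1.** *Whatever corrections are applied at the request times,*

$$(r_t-y_t)+\sum_{i=1}^k\Phi_{k+1}(t_i,t)\,\bar\Delta_{t_i}=\sum_{s\le t}\Phi_{k+1}(s,t)\,f_s^{k+1}. \tag{4}$$

### 3.2 ENVELOPES AND PRODUCT DIFFERENCES

Fix any numbers, with $\rho_n^l>0$, that satisfy the following along the run, wherever the right-hand sides are defined:

$$\begin{gathered}
\rho_n^l\ge\|P_n^l\|,\qquad \eta_n^l\ge\|I-P_n^l\|,\qquad \chi_n^l\ge\|P_n^{l+1}-P_n^l\|,\qquad \Gamma_n\ge\|\Delta_n\|,\\
g_n^l\ge\|G_n^l\|,\qquad \kappa_n^l\ge\|\Delta_n-G_n^l\|,\qquad \zeta_n^l\ge\|G_n^{l+1}-G_n^l\| .
\end{gathered} \tag{5}$$

The source's suprema are one valid choice. Let $\pi_l(s,b)$ be the product of $\rho_n^l$ over $(s,b]\setminus A_l$, and let $\sigma_l(s,b)$ be its product over $(s,b]\setminus A_{l+1}$.

**Lemma 3.2.** *For $l\le k$ and $s\le b\le t_l$, we have $\|\Phi_{l+1}(s,b)-\Phi_l(s,b)\|\le z_l(s,b)$, where*

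$$z_l(s,b)=\sum_{q\in(s,b]\setminus A_{l+1}}\pi_{l+1}(q,b)\,\chi_q^l\,\sigma_l(s,q-1)+\sum_{q\in(s,b]\cap(A_{l+1}\setminus A_l)}\pi_l(q,b)\,\eta_q^l\,\sigma_l(s,q-1). \tag{6}$$

## 4 UNLEARNING BY NATURAL FORGETTING

Natural forgetting applies no corrections. Taking norms in (4) then gives source Theorem 4.1, by the same argument as in the source.

**Corollary 4.1.** *If every $\bar\Delta_n$ is zero, then*

$$\|r_t-y_t\|\le\sum_{s\in A_k}\pi_{k+1}(s,t)\,\Gamma_s+\sum_{s\in(\underline s_k,t]\setminus A_k}\pi_{k+1}(s,t)\,g_s^{k+1}.$$

## 5 UNLEARNING BY HESSIAN CORRECTION

The Hessian-based update is equation (14) of the source. With the earlier corrections moved to the left, it reads

$$\sum_{i=1}^{l}\Phi_l(t_i,t_l)\,\bar\Delta_{t_i}=\sum_{s\le t_l}\Phi_l(s,t_l)\,f_s^l,\qquad l=1,\dots,k. \tag{7}$$

This is a triangular system with identity blocks on the diagonal. **Equation (4) is its row $k+1$, with the error as the new unknown.**

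### 5.1 FORWARD-SYNCHRONOUS REQUESTS

The requests are *forward-synchronous* if $S_{t_{l+1}}\subseteq(t_l,t_{l+1}]$ for all $l<k$. In this subsection only, we adopt the two conventions under which the source proves its Theorem 5.2.

First, deleting tasks later than $n$ does not change the estimate $\Omega_n^l$. The source uses this when it sets its coefficients $C$ and $\hat C$ to zero, and it holds for the source's task-additive estimator. Second, the last two levels share envelopes: $\rho_n^k=\rho_n^{k+1}=:\rho_n$ and $g_n^k=g_n^{k+1}=:g_n$.

**Theorem 5.1 (source Theorem 5.2).** *Let the requests be forward-synchronous and let $t=t_k$. Put $t_0=\underline s_1$, $\bar\rho_n=\chi_n^k$, $\bar g_n=\zeta_n^k$, and $\theta_j(s)=\sum_{q\in(s,t_j]\setminus A_k}\bar\rho_q/\rho_q$. Then the update (7) satisfies*

$$\|r_t-y_t\|\le\sum_{j=1}^k\Bigg[\sum_{s\in S_{t_j}}\pi_k(s,t)\,\theta_j(s)\,\Gamma_s+\sum_{s\in(t_{j-1},t_j]\setminus S_{t_j}}\pi_k(s,t)\big(\theta_j(s)\,g_s+\bar g_s\big)\Bigg]. \tag{8}$$

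This is the source's bound (16), less its nonnegative mismatch terms at $s=t_{j-1}$.

### 5.2 ASYNCHRONOUS REQUESTS

For $a\in\{g,\kappa\}$, put

$$z_l^a(s,b)=\begin{cases}z_l(s,b)\,a_s^{l+1}+\pi_l(s,b)\,\zeta_s^l,& l<k,\\ z_k(s,b)\,a_s^{k}+\pi_{k+1}(s,b)\,\zeta_s^k,& l=k.\end{cases} \tag{9}$$

With the superscript $a$ equal to $g$, equal to $\kappa$, or absent, define

$$K_{k+1}(s)=\pi_{k+1}(s,t),\qquad K_m^a(s)=\sum_{l=m}^kK_{l+1}(t_m)\,z_l^a(s,t_m)\qquad(m=k,\dots,1;\ s\le t_m). \tag{10}$$

The windows $[\underline s_l,t_l]$ are nested and grow with $l$. For $s\in[\underline s_k,t]$, let $m(s)$ be the first level whose window contains $s$. For $s\in A_k$, let $d(s)\ge m(s)$ be the level that deletes $s$.

**Theorem 5.2 (source Theorem D.1).** *For every request order, the update (7) satisfies $\|r_t-y_t\|\le\sum_{s=\underline s_k}^{t}c_s$, where*

$$c_s=\begin{cases}
\pi_{k+1}(s,t)\,g_s^{k+1},& s>t_k,\\
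K^g_{m(s)}(s),& s\le t_k,\ s\notin A_k,\\
K_{d(s)}(s)\,\Gamma_s,& s\in A_k,\ d(s)=m(s),\\
K^g_{m(s)}(s)+K^\kappa_{d(s)}(s),& s\in A_k,\ d(s)>m(s).
\end{cases} \tag{11}$$

### 5.3 COMPARISON WITH THE ORIGINAL CONSTANTS

The source states its bound through arrays $C,\hat C,\tilde C$, defined in its Lemma D.10 and Corollary D.11. As printed, the recursion for $C^i_{j+1}(t_k,t_{k-j-1},s)$ has first summand

$$C_j^i(t_k,t_{k-j},s)\quad\text{if }i\le j,\qquad\qquad C_j^j(t_k,t_{k-j},t_{k-j-1})\quad\text{if }i=j+1 .$$

The source's own displayed estimate of $D'_j$, in the proof of that lemma, instead gives

$$C_j^{\min(i,j)}(t_k,t_{k-j-1},s)$$

in both cases. The arguments are miscopied when the terms are collected, and $\hat C$ and $\tilde C$ repeat the slip. We call the version with the derived summand the *repaired* recursion. The two versions agree for $k\le2$, and the forward-synchronous theorem is unaffected.

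**Proposition 5.3.** *With the source's envelopes, the bound of Theorem 5.2 equals, term by term, the bound (70)–(71) of source Theorem D.1 with the repaired recursion.*

## 6 EXAMPLES

Both cases of the recursion need the repair. Take $p=1$, $w_0=0$ and $t=5$. Let every regularizer be $\frac12(w-w')^2$, and let $L(w,D_n)=\xi_nw$ with $\xi_n=\pm1$. In both examples, $S_2=\{1\}$ and $S_4=\{4\}$, and a third request arrives at time 5.

| Example | $(\xi_1,\dots,\xi_5)$ | $(\hat H_1,\dots,\hat H_5)$ | $S_5$ | Printed bound | True error | Theorem 5.2 |
|---|---|---|---|---|---|---|
| I | $(1,1,1,1,1)$ | $(1,1,1,1,1)$ | $\{2,5\}$ | $1/2$ | $3/4$ | $3/4$ |
| II | $(-1,1,1,1,1)$ | $(1,-\frac34,1,1,1)$ | $\{2,3\}$ | $2$ | $5/2$ | $5/2$ |

Example I tests the case $i=j+1$, and Example II tests the case $i\le j$. Appendix C contains the arithmetic.

## 7 CONCLUSION

The corrections and the final error of Hessian-based CLU solve one triangular system. Its linearity separates the tasks, and one telescoping sum accounts for every interaction between requests. This gives the source's bound for all request orders, with the constants its proof derives.

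## REFERENCES

Anonymous. Theory of certified unlearning for a family of regularization-based continual learning. Under review at ICLR 2027, 2026.

Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4):211–407, 2014.

M. J. Gander, T. Lunet, D. Ruprecht, and R. Speck. A unified analysis framework for iterative parallel-in-time algorithms. arXiv:2203.16069, 2022.

Chuan Guo, Tom Goldstein, Awni Hannun, and Laurens van der Maaten. Certified data removal from machine learning models. arXiv:1911.03030, 2019.

Yiting Hu, Lingjie Duan, and Qian Zhang. The forgetting-retention dilemma: Certified unlearning theory in continual learning. In *International Conference on Machine Learning*, 2026. arXiv:2606.29832.

Qi Kuang and Yin Xia. Minimax Gaussian mechanisms for continual machine unlearning. arXiv:2610.11628, 2026.

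Xinbao Qiao, Meng Zhang, Ming Tang, and Ermin Wei. Hessian-free online certified unlearning. arXiv:2404.01712, 2024.

Ayush Sekhari, Jayadev Acharya, Gautam Kamath, and Ananda Theertha Suresh. Remember what you want to forget: Algorithms for machine unlearning. *Advances in Neural Information Processing Systems*, 34:18075–18086, 2021.

Chen Shang, Haolin Zou, Binghe Zhu, and Arian Maleki. Error accumulation in second-order sequential machine unlearning. arXiv:2611.03445, 2026.

## A HESSIAN-UNLEARNING ANALYSIS

### A.1 ARBITRARY REQUEST ORDERS

*Proof of Theorem 5.2.* Given a level $m\le k+1$, a time $s\le t_m$, and vectors $h=(h^l)_{l\ge m}$, consider the triangular system

$$\sum_{i=1}^l\Phi_l(t_i,t_l)\,u_i=\begin{cases}0,& l<m,\\ \Phi_l(s,t_l)\,h^l,& l\ge m,\end{cases}\qquad l=1,\dots,k+1. \tag{12}$$

It has a unique solution, which is linear in the right-hand side. Denote its last component $u_{k+1}$ by $E_m(s;h)$. A single vector in place of $h$ means a constant sequence.

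**Step 1: telescoping over levels.** Let $m\le k$. For a single vector $v$, we have $E_m(t_m;v)=0$, because that system is solved by $u_m=v$ and $u_i=0$ for $i\ne m$.

For general $s$ and $h$, put $v^l=\Phi_l(s,t_m)h^l$. The right-hand side of row $j\ge m$ is

$$\Phi_j(t_m,t_j)\,v^j=\Phi_j(t_m,t_j)\Big(v^m+\sum_{m\le l<j}(v^{l+1}-v^l)\Big).$$

The term $v^m$ contributes $E_m(t_m;v^m)=0$. The difference $v^{l+1}-v^l$ occurs exactly in the rows $j\ge l+1$. Hence

$$E_m(s;h)=\sum_{l=m}^kE_{l+1}\big(t_m;\,v^{l+1}-v^l\big). \tag{13}$$

**Step 2: taking norms.** For a single vector $h$, we claim that

$$\|E_m(s;h)\|\le K_m(s)\,\|h\|. \tag{14}$$

For $m=k+1$, this holds because $E_{k+1}(s;h)=\Phi_{k+1}(s,t)h$. For $m\le k$, it follows by downward induction from (13) and (10), since Lemma 3.2 gives $\|v^{l+1}-v^l\|\le z_l(s,t_m)\|h\|$.

Now let $m\le k$, and take either $h^l=G_s^l$ with $a=g$, or $h^l=\Delta_s-G_s^l$ with $a=\kappa$. In both cases $\|h^l\|\le a_s^l$ and $\|h^{l+1}-h^l\|\le\zeta_s^l$. Omitting the arguments $(s,t_m)$,

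$$v^{l+1}-v^l=(\Phi_{l+1}-\Phi_l)h^{l+1}+\Phi_l(h^{l+1}-h^l)=(\Phi_{l+1}-\Phi_l)h^{l}+\Phi_{l+1}(h^{l+1}-h^l).$$

The first form for $l<k$, and the second for $l=k$, give $\|v^{l+1}-v^l\|\le z_l^a(s,t_m)$. By (13) and (14),

$$\|E_m(s;G_s)\|\le K_m^g(s),\qquad \|E_m(s;\Delta_s-G_s)\|\le K_m^\kappa(s). \tag{15}$$

**Step 3: summing over tasks.** By (7), (4) and linearity,

$$r_t-y_t=\sum_{s=\underline s_k}^tE_{m(s)}(s;f_s).$$

Write $m=m(s)$ and $d=d(s)$. By (3), in the four cases of (11) the summand equals, respectively,

$$\Phi_{k+1}(s,t)\,G_s^{k+1},\qquad E_m(s;G_s),\qquad E_d(s;\Delta_s),\qquad E_m(s;G_s)+E_d(s;\Delta_s-G_s).$$

In the last case we used $f_s^l=G_s^l+\mathbf 1_{\{l\ge d\}}(\Delta_s-G_s^l)$ for $l\ge m$. By (14) and (15), each summand has norm at most $c_s$. ∎

### A.2 FORWARD-SYNCHRONOUS REQUEST ORDERS

*Proof of Theorem 5.1.* For $l<k$, request $l+1$ deletes only tasks later than $t_l$. So we may take $\chi_n^l=\zeta_n^l=0$ for $n\le t_l$, and the second sum in (6) is empty. Only the term $l=k$ survives in (10). Since $z_k(s,t_j)=\pi_k(s,t_j)\theta_j(s)$, we get

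$$K_j(s)=\pi_k(s,t)\,\theta_j(s),\qquad K_j^g(s)=\pi_k(s,t)\big(\theta_j(s)g_s+\bar g_s\big).$$

Every $s\in S_{t_j}$ has $m(s)=d(s)=j$. Every other $s\in(t_{j-1},t_j]$ is retained and has $m(s)=j$. Thus (11) sums to (8). ∎

### A.3 AUXILIARY LEMMAS

*Proof of Lemma 3.1.* Put $e_n=r_n-y_n$, so that $e_{\underline s_k-1}=0$. If $n\in A_k$, then $r_n=r_{n-1}$ gives

$$e_n=e_{n-1}+\Delta_n-\bar\Delta_n .$$

If $n\notin A_k$, let $\Psi(w',w)=\nabla L(w,D_n)+\nabla_2\Omega_n^{k+1}(w',w)$. Stationarity of the two training steps gives

$$\Psi(r_{n-1},r_n)-\Psi(y_{n-1},x_n)=\big(\nabla_2\Omega_n-\nabla_2\Omega_n^{k+1}\big)(y_{n-1},x_n).$$

Integrating along the segment, the left side equals $Ne_{n-1}+J(r_n-x_n)$, where $N$ and $J$ are the averages of $\nabla_{21}^2\Omega_n^{k+1}$ and $\nabla^2L+\nabla^2_{22}\Omega_n^{k+1}$. Solving for $r_n-x_n$ gives

$$e_n=P_n^{k+1}e_{n-1}+G_n^{k+1}-\bar\Delta_n .$$

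Unrolling the two recursions from $\underline s_k$ to $t$ gives (4). ∎

*Proof of Lemma 3.2.* For matrices indexed by $n\in(s,b]$,

$$\prod_nU_n-\prod_nV_n=\sum_q\Big(\prod_{n>q}U_n\Big)(U_q-V_q)\Big(\prod_{n<q}V_n\Big).$$

Take $V_n=P_n^l$ for $n\notin A_{l+1}$ and $V_n=I$ otherwise. Let $U_n$ be the factors of $\Phi_{l+1}(s,b)$, with $I$ for each omitted factor. Then the right side has norm at most the first sum in (6). With the factors of $\Phi_l(s,b)$ instead, it has norm at most the second sum. The triangle inequality finishes the proof. ∎

## B TRANSLATION OF THE ORIGINAL CONSTANTS

This appendix only matches notation with the source. Appendix A does not depend on it.

*Proof of Proposition 5.3.* The envelopes correspond as follows.

| Here | Source |
|---|---|
| $\rho^l,\ g^l,\ \kappa^l,\ \eta^l$ for $l\le k$ | $\hat\rho^{t_l},\ \hat g^{t_l},\ \hat\kappa^{t_l},\ \eta^{t_l}$ |
| $\chi^l,\ \zeta^l$ for $l<k$ | $\chi^{t_l\to t_{l+1}},\ \zeta^{t_l\to t_{l+1}}$ |
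| $\rho^{k+1},\ g^{k+1},\ \chi^k,\ \zeta^k$ | $\rho^{t_k},\ g^{t_k},\ \bar\rho^{t_k},\ \bar g^{t_k}$ |
| $z_l(s,b)$ for $l<k$ | $\pi_{l+1}(s,b)\,Z^{l+1\to l}_{[s+1,b]}$ |

For the last row, multiply out source equation (65). Its $\chi$-terms give the first sum in (6), and its term $X$ gives the second.

**Time after the last request.** The first case of (11) is the last sum in source (70). By (10), every other $c_s$ is $\pi_{k+1}(t_k,t)$ times its value for $t=t_k$, and this factor is the prefactor in (70). We may therefore take $t=t_k$.

**Index sets.** By source (66)–(69), the first line of (71) runs over the deleted tasks with $m(s)<d(s)$. Its second line runs over the retained tasks in $[\underline s_k,t_k]$. Its last two lines run over the deleted tasks with $m(s)=d(s)$. With $m=m(s)$ and $d=d(s)$, the respective summands are

$$\mathbf{DB}_{k-d}+\mathbf B_{k-m,k-m},\qquad \mathbf B_{k-m,k-m},\qquad \mathbf D_{k-d}\,\Gamma_s .$$

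**Constants.** Drop the argument $t_k$. According as $a$ is absent, $g$ or $\kappa$, write $\mathbf X_j^a$ for $\mathbf D_j$, $\mathbf B_{j,j}$ or $\mathbf{DB}_j$, and write $C_j^{a,i}$ for $C_j^i$, $\hat C_j^i$ or $\tilde C_j^i$. It remains to show that $\mathbf X^a_{k-m}=K_m^a$. Put

$$\omega_q=\frac{\chi_q^k}{\rho_q^k}\,\frac{\pi_{k+1}(q,t_k)}{\pi_k(q,t_k)},\qquad i(q)=\#\{l\le k:t_l\ge q\}.$$

The source's definitions, with the repaired recursion, read

$$\mathbf X_{k-m}^a(s)=\pi_{k+1}(t_m,t_k)\,z_k^a(s,t_m)+\pi_k(s,t_k)\sum_{q\in(t_m,t_k]\setminus A_k}\omega_q\,C_{k-m}^{a,i(q)}(t_m,s), \tag{16}$$

$$C_{j+1}^{a,i}(b,s)=C_j^{a,\min(i,j)}(b,s)+C_j^i(t_{k-j},b)\,\frac{z^a_{k-j-1}(s,b)}{\pi_k(s,b)}\qquad(1\le i\le j+1). \tag{17}$$

Here $s\le b\le t_{k-j-1}$, and $b$ is the upper endpoint of the products, which the source's induction also varies. The conventions $C_0^{a,0}=0$ and $C_j^i=1$ for $i>j$ merge the source's base case and its two recursive cases.

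When $a$ is absent, the latter convention absorbs the first term of (16) into the sum:

$$\mathbf X_{k-m}(s)=\pi_k(s,t_k)\sum_{q\in(s,t_k]\setminus A_k}\omega_q\,C_{k-m}^{i(q)}(t_m,s). \tag{18}$$

Unrolling (17) at $b=t_m$ gives, for $1\le i\le k-m$,

$$C_{k-m}^{a,i}(t_m,s)=\sum_{l=m}^{k-1}C^i_{k-l-1}(t_{l+1},t_m)\,\frac{z_l^a(s,t_m)}{\pi_k(s,t_m)} .$$

Insert this into (16), exchange the sums, and apply (18) at level $l+1$ and time $t_m$. The result is

$$\mathbf X_{k-m}^a(s)=\pi_{k+1}(t_m,t_k)\,z_k^a(s,t_m)+\sum_{l=m}^{k-1}\mathbf X_{k-l-1}(t_m)\,z_l^a(s,t_m).$$

This is the recursion (10), so $\mathbf X_{k-m}^a=K_m^a$. ∎

## C DETAILS OF THE EXAMPLES

Here $k=3$ and $(t_1,t_2,t_3)=(2,4,5)$. We have $\Delta_n=\xi_n$, $G_n^l=0$ and $P_n^4=1$, while $P_n^l=1/(1+\hat H_n)$ for $l\le3$.

The norms in (5) depend neither on the signs $\xi_n$ nor on the requests, so they equal the source's suprema. In particular, $\Gamma_n=\kappa_n^l=1$, $g_n^l=\zeta_n^l=0$, and $\chi_n^1=\chi_n^2=0$. For $l\le3$, the triple $(\rho_n^l,\eta_n^l,\chi_n^3)$ is $(\frac12,\frac12,\frac12)$ when $\hat H_n=1$, and $(4,3,3)$ when $\hat H_n=-\frac34$. The losses can be bent far outside the range of the iterates to give them interior minimizers, as in source Assumption 2.4.

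In both examples, exactly one task is retained and $r_5=-1$. Also $Z^{2\to1}_{[2,2]}=0$, so only the first summand of the recursion contributes to $C_2^i(5,2,1)$.

**Example I.** Solving (7) gives $(\bar\Delta_2,\bar\Delta_4,\bar\Delta_5)=(\frac12,1,\frac74)$. Hence $y_5=-\frac74$ and the error is $\frac34$. In the bound, task 1 contributes $\frac12C_2^2(5,2,1)$, task 2 contributes $\frac12$, and the others contribute zero.

- The printed recursion gives $C_2^2=Z^{3\to2}_{[3,4]}=0$, for a total of $\frac12$.
- The repaired recursion gives $C_2^2=Z^{3\to2}_{[2,2]}=\frac12$, for a total of $\frac34$.

**Example II.** Solving (7) gives $(\bar\Delta_2,\bar\Delta_4,\bar\Delta_5)=(-4,1,\frac52)$. Hence $y_5=-\frac72$ and the error is $\frac52$. Task 1 contributes $\frac12C_2^1(5,2,1)$, tasks 2 and 3 contribute $\frac12$ each, and the others contribute zero.

- The printed recursion gives $C_2^1=Z^{3\to2}_{[2,4]}=\frac12\cdot3+\frac12=2$, for a total of $2$.
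- The repaired recursion gives $C_2^1=Z^{3\to2}_{[2,2]}=3$, for a total of $\frac52$.
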